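\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Relu}{\operatorname{ReLU}}
\newcommand{\Int}{\operatorname{int}}
\renewcommand{\theenumi}{\roman{enumi}}

\begin{document}
\title[Topological expressiveness at fixed width]{On the topological expressiveness of ReLU neural networks of fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F:\R^n\to\R^q$, $q<n$, be a feedforward ReLU neural network. It is known that when $q=1$ and $F$ has width $n$, no depth suffices to produce a bounded decision region. We determine, for all $n$ and $q$ and every width $w\geq n$, exactly which embedded manifolds occur, up to ambient homeomorphism, as unions of components of a transversal fiber $F^{-1}(t)$. At width $n$ they are those that can be flattened into a linear subspace of their own dimension and can also be positioned without local maxima. At width $w$ the same criterion applies to the product with $\R^{w-n}$. The case $q=1$ classifies the components of decision boundaries of binary classifiers. For $q\geq2$ we also classify entire fibers.
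\end{abstract}

\maketitle

\section{Introduction}

The architecture of a neural network is fixed before training begins, and it limits the shapes that the trained network can draw. For a binary classifier $F:\R^n\to\R$ with threshold $t$, the shapes of interest are the decision regions and the decision boundary,
\[
N_F(t)=\{F<t\},\qquad Y_F(t)=\{F>t\},\qquad B_F(t)=\{F=t\}.
\]
With $q+1$ classes, the set where all scores tie is a fiber of a network $F:\R^n\to\R^q$. Grigsby and Lindsey \cite{GL} proposed studying the {\em topological expressiveness} of a ReLU architecture, meaning the homeomorphism types it can produce as its parameters vary, and they supplied the transversality theory needed to do so.

The result that motivated their work is that a network of width $n$ on $\R^n$ has no nonempty bounded decision region or decision boundary, whatever its depth \cite{BDS,HS,Johnson}; see \cite[Thm.~5]{GL}. It prompts the question addressed here: {\em Exactly which shapes can a ReLU network of a given width produce, when its depth is unrestricted?}

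Several obstructions are known, including a maximum principle \cite{BD} and linking numbers \cite{Olah,RL}. There are also bounds on Betti numbers in terms of the size of a network \cite{BS,EG}. On the constructive side, networks of width $n+1$ approximate all continuous functions on compact sets \cite{HS}, leaky ReLU networks of width $n$ approximate diffeomorphisms \cite{Hwang}, and decision boundaries of ReLU networks of width $n$ approximate graphs of functions \cite{VLL}. These approximations are uniform, so by themselves they do not control the homeomorphism type of a fiber.

To state our answer, note that if $t$ is transversal (Definition \ref{def:transversal}), as almost every $t$ is, then $F^{-1}(t)$ is a product outside a large ball $D_R$. We call the pair $(D_R,F^{-1}(t)\cap D_R)$ a {\em truncated fiber}. We compare it with {\em neat} submanifolds of the unit ball $D^n$, that is, compact smooth submanifolds $\Delta$ that meet $\partial D^n$ transversely in $\partial\Delta$. We say that a neat $d$--dimensional submanifold $\Delta$ is
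\begin{itemize}
\item {\em planar} if some diffeomorphism $\psi$ of $\R^n$ has $\psi(\Delta)\subseteq\R^d$;
\item {\em strictly planar} if $\psi$ can be chosen with $\psi(\Delta)=\psi(D^n)\cap\R^d$;
\item {\em ribbon} if, after a diffeomorphism of $D^n$, the function $|x|^2$ is Morse on $\Delta$ and has no interior local maximum.
\end{itemize}
For $w\geq n$ we write $\Delta^{(w)}:=(\Delta\times\R^{w-n})\cap D^w$. Thus $\Delta^{(n)}=\Delta$, and $\Delta^{(w)}$ is automatically ribbon when $w>n$.

\begin{theorem}\label{thm:components}
Let $1\leq q<n\leq w$. Up to homeomorphism of pairs, the unions of components of truncated fibers of ReLU networks $\R^n\to\R^q$ of width at most $w$ are exactly the neat submanifolds $\Delta\subseteq D^n$ of codimension $q$ for which $\Delta^{(w)}$ is planar and ribbon.
\end{theorem}

\begin{theorem}\label{thm:entire}
Let $2\leq q<n\leq w$. Up to homeomorphism of pairs, the entire truncated fibers of ReLU networks $\R^n\to\R^q$ of width at most $w$ are exactly the neat submanifolds $\Delta\subseteq D^n$ of codimension $q$ for which $\Delta^{(w)}$ is strictly planar and ribbon.
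\end{theorem}

A network of width $w$ with $q<w<n$ factors through a linear surjection $\R^n\to\R^w$, so its fibers are products with $\R^{n-w}$ of those classified above. For $q=1$ the conditions of Theorem \ref{thm:entire} are still necessary, but we do not prove that they are sufficient (Remark \ref{rem:open}). For binary classifiers, Theorem \ref{thm:components} has the following consequences.

\begin{theorem}\label{thm:binary}
Let $n\geq2$, and consider unions of components of decision boundaries of ReLU networks $\R^n\to\R$ at transversal thresholds.
\begin{enumerate}
\item At width $n$, their homeomorphism types are exactly those of the interiors of compact smooth $(n-1)$--dimensional submanifolds of $\R^{n-1}$.
\item At width $n=3$, their truncations are, up to ambient homeomorphism, exactly the ribbon surfaces in $D^3$ all of whose components have genus zero.
\item At width $n+1$, every neat hypersurface of $D^n$ occurs.
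\end{enumerate}
\end{theorem}

With several outputs, widths above $n+1$ continue to matter, and they measure a classical invariant.

\begin{theorem}\label{thm:closed}
Let $1\leq k\leq q<n$ and $d=n-q$. A closed connected $d$--manifold is homeomorphic to a component of a transversal fiber of a ReLU network $\R^n\to\R^q$ of width at most $n+k$ if and only if it has a smooth structure in which it embeds in $\R^{d+k}$ with trivial normal bundle.
\end{theorem}

For example, among networks $\R^5\to\R^2$, every closed orientable $3$--manifold occurs at width $7$ (by \cite{Hirsch}), and it occurs at width $6$ exactly when it embeds smoothly in $\R^4$.

The main work is the realization. Adding layers at the input end of a narrow network cuts a fiber along a convex hypersurface and regrows it outward. We show that by cutting and regrowing one can follow an isotopy of an unknotted sphere, except along a $1$--dimensional {\em defect set}. The ribbon condition then lets us push the defects away. The argument gives no bound on depth.

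Some ingredients are borrowed. Perturbing layers to homeomorphisms is the idea of \cite{Johnson}, also used in \cite{Hwang}. Half-space projections are used as layers in \cite{VLL}. The ribbon condition comes from knot theory, and its derivation from a maximum principle parallels the case of minimal discs \cite{Hass}. Pushing defects off a manifold without local maxima is in the spirit of \cite{Phillips}.

Sections \ref{sec:layers}--\ref{sec:trans} fix notation and collect tools. Section \ref{sec:obstructions} proves that our conditions are necessary. Sections \ref{sec:regrowth} and \ref{sec:defects} contain the construction, and Section \ref{sec:applications} completes the proofs of Theorems \ref{thm:components}--\ref{thm:closed}.

\section{Layer maps and half-space projections}\label{sec:layers}

Let $\sigma$ apply $\Relu(u)=\max\{0,u\}$ to each coordinate.

\begin{definition}
A {\em ReLU network} $F:\R^n\to\R^q$ is a composition
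\[
F=A_{m+1}\circ\sigma\circ A_m\circ\cdots\circ\sigma\circ A_1
\]
with affine maps $A_i:\R^{n_{i-1}}\to\R^{n_i}$. Its {\em width} is $\max\{n_1,\ldots,n_m\}$. The {\em node maps} of layer $i\leq m$ are the coordinates of $A_i\circ\sigma\circ\cdots\circ\sigma\circ A_1$.
\end{definition}

Our constructions use the following building blocks.

\begin{definition}
A {\em half-space projection} is a map $\pi(x)=x-\Relu(\ell(x))\,v$, where $\ell$ is an affine function and $d\ell(v)=1$. Its {\em slopes} at $x$ are $I$ if $\ell(x)\leq0$, and $I-v\,d\ell$ if $\ell(x)\geq0$. A {\em chain of width $w$} is a composition of affine maps and half-space projections between spaces of dimension at most $w$. Its slopes at $x$ are all products, formed as in the chain rule, of slopes of its factors. The slope of a smooth map is its derivative.
\end{definition}

\begin{lemma}\label{lem:chain}
Let $G$ be a chain of width $w$ on $\R^n$, and let $r_Q$ be the nearest-point map onto $Q=[-a,a]^n$. Then $G\circ r_Q$ is a ReLU network of width at most $w$.
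\end{lemma}

\begin{proof}
The $i$th coordinate of $r_Q$ is $a-\Relu(2a-\Relu(x_i+a))$. Each later projection $\pi$ is applied only on a compact set. Choose affine coordinates $A$ in which the first coordinate is $-\ell$ and the others are constant along $v$ and positive on that set. There $\pi=A^{-1}\circ\sigma\circ A$.
\end{proof}

\begin{lemma}\label{lem:parallel}
The composition of half-space projections with a common vector $v$ and functions $\ell_1,\ldots,\ell_k$ is
\[
x\mapsto x-\max\{0,\ell_1(x),\ldots,\ell_k(x)\}\,v.
\]
Each of its slopes at $x$ is either $I$, with $0$ attaining the maximum, or $I-v\,d\ell_i$, with $\ell_i(x)$ attaining the maximum.
\end{lemma}

\begin{proof}
Induct on $k$, using $\ell_i(x-av)=\ell_i(x)-a$ and $(I-v\,d\ell_i)(I-v\,d\ell_j)=I-v\,d\ell_i$.
\end{proof}

\section{Planar and ribbon submanifolds}\label{sec:sub}

We use Sard's theorem, isotopy extension, and the disc theorem without further comment. They imply that $C^1$--close neat submanifolds differ by a diffeomorphism of $D^n$, and that a $d$--dimensional $\Delta$ is planar if it lies in a smoothly embedded $d$--disc in $\R^n$. Both planarity conditions are invariant under diffeomorphisms of $D^n$, since these extend to $\R^n$.

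\begin{definition}
A {\em peak} of a smooth function on a manifold is a critical point with negative semidefinite Hessian. A neat submanifold is in {\em ribbon position} if $|x|^2$ has no peak on it.
\end{definition}

Ribbon position is a $C^2$--open condition. Hence $\Delta$ is ribbon exactly when a diffeomorphism of $D^n$ puts it in ribbon position. For $w>n$ the extra coordinates show that $\Delta^{(w)}$ is always in ribbon position.

\begin{lemma}\label{lem:barrier}
Let $\varphi,\ell$ be smooth functions on a manifold and let $Z$ be a compact subset. Suppose $\varphi$ has no peak in $Z\cap\{\ell\leq0\}$ and $d\ell\neq0$ on $Z\cap\{\ell\geq0\}$. Then $\varphi+e^{\lambda\ell}$ has no peak in $Z$ for all large $\lambda$.
\end{lemma}

\begin{proof}
Fix a Riemannian metric. Suppose there are peaks $x_\lambda\to x$ in $Z$ with $\lambda\to\infty$, and put $\mu=\lambda e^{\lambda\ell(x_\lambda)}$. At $x_\lambda$,
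\[
d\varphi+\mu\,d\ell=0,\qquad \nabla^2\varphi+\mu\nabla^2\ell+\lambda\mu\,d\ell\otimes d\ell\leq0.
\]
If $\ell(x)<0$, then $\mu\to0$. If $\ell(x)\geq0$, then $d\ell(x)\neq0$, so the first relation bounds $\mu$ and the second bounds $\lambda\mu$. Again $\mu\to0$, which forces $\ell(x)\leq0$. In either case $x$ is a peak of $\varphi$ in $Z\cap\{\ell\leq0\}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rotate}
If a neat $d$--dimensional $\Delta$ lies in $\R^{d+k}\subseteq\R^n$ and has trivial normal bundle there, then $\Delta^{(n+k)}$ is planar.
\end{lemma}

\begin{proof}
Let $\nu(x):\R^k\to\R^{d+k}$ be a normal frame. Rescale the last $k$ coordinates so that $\Delta^{(n+k)}\subseteq\Delta\times\{|z|\leq a\}$ with $a$ small. The embeddings $(x,z)\mapsto(x+\sin\theta\,\nu(x)z,\ \cos\theta\,z)$, $0\leq\theta\leq\pi/2$, form an isotopy ending in $\R^{d+k}$.
\end{proof}

\section{Transversal thresholds and smoothing}\label{sec:trans}

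A {\em cell} of a network $F$ is a nonempty set obtained by prescribing the sign ($+$, $0$ or $-$) of every node map. Cells are relatively open convex polyhedra on which $F$ is affine. They are the open cells of the canonical polyhedral complex of \cite{GL}. For $q=1$ the next definition agrees with the one given there.

\begin{definition}\label{def:transversal}
A threshold $t\in\R^q$ is {\em transversal} for $F$ if $F$ has rank $q$ on every cell that meets $F^{-1}(t)$.
\end{definition}

The other thresholds lie in finitely many proper affine subspaces. By Hardt's triviality theorem \cite{Hardt}, the function $|x|$ makes $(\R^n,F^{-1}(t))$ a product over some interval $(R_0,\infty)$. So the truncated fiber is independent of large $R$ up to homeomorphism, and its interior is homeomorphic to $(\R^n,F^{-1}(t))$.

The next lemma lets us pass between piecewise linear and smooth fibers. We write $\exp(V)$ for the time-one flow of a vector field $V$.

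\begin{lemma}\label{lem:stability}
Let $C$ be a ball or a cube, let $f:C\to\R^q$ be continuous, and suppose $\partial C$ is smooth near $\Gamma=f^{-1}(0)$. Let $X$ be a smooth field of linear maps $\R^q\to\R^n$ near $\Gamma$, tangent to $\partial C$, such that
\begin{equation}\label{eq:flow}
f(\exp(Xu)x)=f(x)+u
\end{equation}
for $x$ near $\Gamma$ and small $u\in\R^q$. Let $g_k$ be smooth maps or chains converging uniformly to $f$. Suppose their slopes $M$ on a fixed neighborhood of $\Gamma$ are uniformly bounded and satisfy $\|MX-I\|\leq1/4$. Then for large $k$ a homeomorphism of $C$, supported near $\Gamma$, carries $\Gamma$ to $g_k^{-1}(0)$.
\end{lemma}

\begin{proof}
For small $a$, the map $\Phi(x,u)=\exp(Xu)x$ is a homeomorphism from $\Gamma\times\{|u|\leq a\}$ onto $\{|f|\leq a\}$, with inverse $x\mapsto(\exp(-Xf(x))x,f(x))$. Also $\partial_u\Phi=X\circ\Phi+O(a)$. So, for small $a$, the map $u\mapsto g_k(\Phi(x,u))-u$ is $\frac12$--Lipschitz, and it tends uniformly to $0$. By the contraction principle $g_k(\Phi(x,\cdot))$ has a unique zero $u_k(x)$, which is continuous in $x$ and tends uniformly to $0$. For large $k$ there are no zeros in $\{|f|\geq a\}$. Use the homeomorphism $(x,u)\mapsto(x,\,u+(1-|u|/a)u_k(x))$.
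\end{proof}

Let $\sigma_\delta:\R\to\R$ be smooth, equal to the identity on $[0,\infty)$, constant on $(-\infty,-\delta]$, and with $0\leq\sigma_\delta'\leq1$. Let $F^\delta$ be $F$ with $\Relu$ replaced by $\sigma_\delta$. Then $F^\delta\to F$ uniformly as $\delta\to0$.

\begin{lemma}\label{lem:cell}
If $x$ lies in a cell $c$, then $DF^\delta(x')u=d(F|_c)(u)$ for all $u$ tangent to $c$, all $x'\in\R^n$ near $x$, and all small $\delta$.
\end{lemma}

\begin{proof}
We have $DF^\delta(x')=W_{m+1}D_mW_m\cdots D_1W_1$, where $W_i$ is the linear part of $A_i$ and $D_i$ is diagonal. An entry of $D_i$ is $1$ if its node map is positive at $x$, and $0$ if it is negative. Inductively, $W_iD_{i-1}\cdots W_1u$ is the derivative along $u$ of the node maps of layer $i$ restricted to $c$. Indeed, a node map that vanishes at $x$ vanishes on $c$, so the remaining entries of $D_i$ multiply zeros.
\end{proof}

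\begin{proposition}\label{prop:smoothing}
Let $t$ be transversal for $F$ and let $R$ be large. For all small $\delta$, $t$ is a regular value of $F^\delta$ on $D_R$ and on $\partial D_R$, and the pair $(D_R,(F^\delta)^{-1}(t)\cap D_R)$ is homeomorphic to the truncated fiber.
\end{proposition}

\begin{proof}
Let $x\in F^{-1}(t)\cap D_R$ lie in the cell $c$. Near $x$, let $X$ be a constant right inverse of $d(F|_c)$. The set $c\cap F^{-1}(t)$ is open in an affine subspace, on which $|x|^2$ has one critical point. Take $R$ beyond these finitely many points. If $|x|=R$, there is then a vector $v\in\ker d(F|_c)$ transverse to $\partial D_R$, and we make $X$ tangent to $\partial D_R$ by adding smooth multiples of $v$.

By Lemma \ref{lem:cell} and a partition of unity, we obtain $X$ on a neighborhood of $F^{-1}(t)\cap D_R$, tangent to $\partial D_R$, with $DF^\delta X=I$ for all small $\delta$. This gives regularity. It also gives \eqref{eq:flow} for $F^\delta-t$, and in the limit for $F-t$. Now apply Lemma \ref{lem:stability}.
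\end{proof}

\section{Obstructions to topological expressiveness}\label{sec:obstructions}

In this section $F:\R^n\to\R^q$ has width at most $w$, with $q<n\leq w$. Take $t,R,\delta$ as in Proposition \ref{prop:smoothing}. Put $\Gamma=(F^\delta)^{-1}(t)$ and $\Delta=\Gamma\cap D_R$, and identify $D_R$ with $D^n$ by scaling. After padding with zeros, every hidden layer has dimension $w$.

\begin{proposition}\label{prop:planar}
The submanifold $\Delta^{(w)}$ is strictly planar.
\end{proposition}

\begin{proof}
Precompose $F^\delta$ with the projection $\R^w\to\R^n$. The fiber of this map in the ball is $\Delta^{(w)}$, and it is regular and neat. Perturb the $m$ square weight matrices to be invertible and the last matrix to be surjective. Replace $\sigma_\delta(u)$ by $\sigma_\delta(u)+\eta u$ with $\eta>0$ small. The result is $C^1$--close to the original map on the ball, so its fiber there is isotopic to $\Delta^{(w)}$. It is also a diffeomorphism of $\R^w$ followed by an affine surjection.
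\end{proof}

\begin{proposition}\label{prop:ribbon}
If $w=n$ and $\delta$ is small, then $\Delta$ is ribbon.
\end{proposition}

\begin{proof}
Let $p\leq m$ be maximal such that $A_1,\ldots,A_p$ are invertible. List the coordinates of $A_1,\ A_2A_1,\ \ldots,\ A_p\cdots A_1$, in order, as $-\ell_1,\ldots,-\ell_{pn}$. Set
\[
Z_i=\Delta\cap\{\ell_1\leq0,\ldots,\ell_i\leq0\}.
\]
Where $\ell_1,\ldots,\ell_{i-1}\leq0$, the $i$th node map of $F$ equals $-\ell_i$, and that of $F^\delta$ agrees with $-\ell_i$ to infinite order.

Step 1: The function $|x|^2$ on $\Gamma$ has no peak in $Z_{pn}$. The map $A_{p+1}$ is not injective, so the linear part of $A_{p+1}\cdots A_1$ kills some $v\neq0$. For $x\in Z_{pn}$ we get $F^\delta(x+av)=t+O(a^3)$. Hence $\Gamma$ contains a curve $x+av+O(a^3)$, along which $|x|^2$ has positive second derivative at $a=0$.

Step 2: We have $d(\ell_i|_\Gamma)\neq0$ on $Z_{i-1}\cap\{\ell_i\geq0\}$. Suppose first that $\ell_i(x)\geq\delta$. Choose $v$ that changes $\ell_i$ but none of the other listed functions from the same layer. Since $\sigma_\delta'(-\ell_i(x))=0$, we have $DF^\delta(x)v=0$, and the claim holds at $x$.

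So if the claim failed for arbitrarily small $\delta$, the points of failure would accumulate at some $x\in F^{-1}(t)$ with $\ell_1(x),\ldots,\ell_{i-1}(x)\leq0$ and $\ell_i(x)=0$. On the cell $c$ of $x$ the first $i$ node maps equal $-\ell_1,\ldots,-\ell_i$, so $\ell_i$ vanishes on $c$. By Lemma \ref{lem:cell}, $Tc+\ker DF^\delta=\R^n$ near $x$. Since $d\ell_i\neq0$, it cannot vanish on $\ker DF^\delta$ there, a contradiction.

Step 3: Start with $|x|^2$ and apply Lemma \ref{lem:barrier} on $\Gamma$, with $Z=Z_{i-1}$ and $\ell=\ell_i$, for $i=pn,\ldots,1$. This gives a strongly convex function
\[
\varphi_0=|x|^2+\sum_i e^{\lambda_i\ell_i}
\]
with no peak on $\Delta$. Choose $R'>R$ such that $\Gamma$ is smooth and transverse to the spheres of radius in $[R,R']$. Apply the lemma once more with $\ell=|x|^2-R^2$. For large $\lambda$, the function $\varphi=\varphi_0+e^{\lambda\ell}$ has no peak on $\Gamma\cap D_{R'}$.

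Let $C=\{\varphi\leq2+\max_{D_{R'}}\varphi_0\}$. For large $\lambda$ we have $D_R\subseteq\Int C$ and $C\subseteq\Int D_{R'}$. Fix a vector field $V$ on the shell between the two balls, tangent to $\Gamma$, with $d\ell(V)=1$. Then $d\varphi(V)\geq\lambda-O(1)>0$, so its flow shows that $(C,\Gamma\cap C)$ is diffeomorphic to $(D_R,\Delta)$. Finally, $\varphi$ is constant on $\partial C$ and its only critical point is a nondegenerate minimum. So a diffeomorphism $C\to D^n$ takes $\varphi$ to $a|x|^2+b$ with $a>0$.
\end{proof}

\section{Regrowing a fiber outside a convex body}\label{sec:regrowth}

In this section and the next, $1\leq d<n$ and $q=n-d$. We use polar coordinates $x=e^sy$, with $(y,s)\in S^{n-1}\times\R$. We think of $s$ as height, so that rays from the origin are {\em vertical}. A {\em height function} is a function $\tau=s-h(y)$ with $h$ smooth. Sublevel sets of $\tau$ are understood to contain the origin. The letter $\Gamma$ denotes a smooth $d$--dimensional submanifold without boundary that is closed in $\R^n$ and misses the origin.

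\begin{definition}
We call $\Gamma'$ a {\em regrowth} of $\Gamma$ along $\tau$ if $\Gamma'=\Gamma$ on a neighborhood of $\{\tau\leq0\}$ and $\tau|_{\Gamma'}$ has no critical point in $\{\tau\geq0\}$. The regrowth is {\em convex} if $\{\tau=0\}$ has positive principal curvatures. We call $\Gamma$ a {\em seed} if $s|_\Gamma$ has exactly one critical point, and it is nondegenerate. We call $\Gamma$ {\em grown} if it comes from a seed by finitely many regrowths.
\end{definition}

\begin{definition}
We call $\Gamma$ {\em $w$--approximable} if there are a continuous $f:\R^n\to\R^q$ and chains $G_k$ of width $w$ such that:
\begin{enumerate}
\item $\Gamma=f^{-1}(0)$, and $f$ is a smooth submersion near $\Gamma$;
\item $G_k\to f$ uniformly on compact sets;
\item whenever $x_k\to x\in\Gamma$, all slopes of $G_k$ at $x_k$ converge to $Df(x)$.
\end{enumerate}
\end{definition}

We will show that grown submanifolds are approximable after a change of coordinates. The first step is to approximate a retraction together with its derivative.

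\begin{lemma}\label{lem:retraction}
Suppose $C=\{\tau\leq0\}$ has boundary of positive principal curvatures. Let $W$ be a smooth vector field near $\{\tau\geq0\}$ with $d\tau(W)=1$. Let $\hat r$ be the projection onto $\partial C$ along the flow of $W$, and let $r$ equal the identity on $C$ and $\hat r$ elsewhere. For every compact $K$ and $\eta>0$, there is a chain $N:\R^n\to\R^n$ of width $n$ such that $|N-r|<\eta$ on $K$ and, for every slope $M$ of $N$ at $x\in K$, the pair $(x,M)$ is within $\eta$ of
\[
\{(x',I):x'\in C\}\ \cup\ \{(x',D\hat r(x')):x'\notin\Int C\}.
\]
\end{lemma}

\begin{proof}
Step 1: We split the flow into motions along straight lines. Choose $b>1$ with $K\subseteq\{\tau<b-1\}$, and let $\eta'>0$ be small. Near the shell $\{0\leq\tau\leq b\}$ write $W=\sum_{i=1}^m\alpha_iv_i$, where the $v_i$ are constant vectors and the $\alpha_i:\R^n\to[0,1]$ are smooth with compact support, and where $|v_i-W|<\eta'$ on $\operatorname{supp}\alpha_i$. Locally this is done with barycentric coordinates in a small simplex around the value of $W$, and globally with a partition of unity.

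Extend the indices periodically, and let $L$ be a large multiple of $m$. For $1\leq j\leq L$ put
\[
\Phi_j=\exp\Big(\frac{mb}{L}\alpha_jv_j\Big),\qquad\Psi_j=\Phi_j\circ\cdots\circ\Phi_1,\qquad C_j=\Psi_j(C),
\]
with $\Psi_0=\mathrm{id}$ and $C_0=C$. By the Lie--Trotter product formula, applied also to the first two variational equations, $\Psi_j-\exp(\frac{jb}{L}W)\to0$ in $C^2$ near $\partial C$, uniformly in $j$, as $L\to\infty$. The level sets of $\tau$ are dilates of $\partial C$. So for large $L$ each $C_j$ is strictly convex, $K\subseteq C_L$, and $v_j$ points strictly out of $C_{j-1}$ along $Z_j:=\partial C_{j-1}\cap\operatorname{supp}\alpha_j$. Since $\Phi_j$ moves points forward along lines parallel to $v_j$, we get $C_{j-1}\subseteq C_j$. Each point of $C_j\setminus C_{j-1}$ is $a+\mu v_j$ with $a\in Z_j$ and $0<\mu\leq mb/L$.

Step 2: We undo these motions by projections. For $a\in Z_j$, let $\ell_a$ be the affine function that vanishes on the tangent hyperplane of $C_{j-1}$ at $a$ and has $d\ell_a(v_j)=1$. On $C_{j-1}$ we have $\ell_a\leq0$, with equality only at $a$. Hence
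\[
p_j(x)=x-\max\big(\{0\}\cup\{\ell_a(x):a\in Z_j\}\big)\,v_j
\]
retracts $C_j$ onto $C_{j-1}$, and it equals $\Phi_j^{-1}$ on $\partial C_j$. Replace each $Z_j$ by a finite net. By Lemma \ref{lem:parallel}, this turns $p_1\circ\cdots\circ p_L$ into a chain $N$.

Let the nets become dense, with $L$ fixed. Then $N\to p_1\circ\cdots\circ p_L$ uniformly on $K$, with bounded slopes. Consider a limit $M$ of slopes at points converging to $x\in K$. Put $x_L=x$ and $x_{j-1}=p_j(x_j)$. By Lemma \ref{lem:parallel} and strict convexity, $M=M_1\cdots M_L$, where for each $j$ either
\begin{itemize}
\item $M_j=I$ and $x_j\in C_{j-1}$, or
\item $M_j=I-v_j\,d\ell_a$ with $a=x_{j-1}\in Z_j$.
\end{itemize}

Step 3: We compute the product. If all $M_j=I$, then $x\in C$, $x_0=x$ and $M=I$. Otherwise let $j$ be the largest index with $M_j\neq I$, and put $a=x_{j-1}$. Then $|x-a|=O(1/L)$, and $x_i\in\partial C_i$ for all $i<j$.

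For $1\leq i<j$, the map $M_iD\Phi_i(x_{i-1})$ is the identity on the tangent space of $\partial C_{i-1}$. In the second alternative this holds because $D\Phi_i-I$ has image in $\R v_i$. In the first, $\Phi_i$ fixes $x_{i-1}$, so the nonnegative function $\alpha_i$ vanishes there to first order, and $D\Phi_i=I$. Therefore
\[
x_0=\Psi_{j-1}^{-1}(a),\qquad M=D\Psi_{j-1}^{-1}(a)\,(I-v_j\,d\ell_a).
\]
At a point $x'$ with $\tau(x')=c\geq0$ we have
\[
\hat r(x')=\exp(-cW)x',\qquad D\hat r(x')=D\exp(-cW)(x')\,(I-W\,d\tau).
\]
Take $c=(j-1)b/L$, and take $x'$ nearest to $a$ on that level. The two pairs of expressions differ by $O(\eta')+o(1)$ as $L\to\infty$, with a constant that depends only on $W$, $\tau$ and $b$. Choose $\eta'$, then $L$, and then the nets.
\end{proof}

\begin{lemma}\label{lem:convex}
For $w\geq n$, a convex regrowth $\Gamma'$ of a $w$--approximable $\Gamma$ is $w$--approximable.
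\end{lemma}

\begin{proof}
Let $f$ and $G_k$ belong to $\Gamma$, and let $C=\{\tau\leq0\}$. The map $(f,\tau)$ is a submersion near $\Gamma\cap\partial C$. So we can choose $W$ tangent to $\Gamma'$, with $d\tau(W)=1$, and with $Df(W)=0$ near $\Gamma\cap\partial C$. Then $f'=f\circ r$ has zero set $\Gamma'$. Near $\Gamma\cap\partial C$ we have $f'=f=f\circ\hat r$, so $f'$ is a smooth submersion near all of $\Gamma'$.

Take $N_k$ from Lemma \ref{lem:retraction} with $K=D_k$ and $\eta=1/k$. Then $G_k\circ N_k\to f'$ on compact sets. At points converging to $x\in\Gamma'$ the slopes are bounded, and each limit of them is $Df(x)$ with $x\in C$, or $Df(r(x))D\hat r(x)$ with $x\notin\Int C$. Both equal $Df'(x)$.
\end{proof}

The homeomorphism $\theta_\epsilon(y,s)=(y,\epsilon s)$ of $\R^n$, which is smooth away from the origin, removes the convexity requirement.

\begin{proposition}\label{prop:grown}
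If $\Gamma$ is grown, there are $\epsilon>0$ and arbitrarily $C^1$--small, compactly supported perturbations $\tilde\Gamma$ of $\Gamma$ such that $\theta_\epsilon(\tilde\Gamma)$ is $n$--approximable.
\end{proposition}

\begin{proof}
The map $\theta_\epsilon$ takes seeds to seeds, and takes a regrowth along $s-h$ to a regrowth along $s-\epsilon h$. The hypersurface $\{s=\epsilon h\}$ tends to the unit sphere in $C^2$ as $\epsilon\to0$. So for small $\epsilon$, $\theta_\epsilon(\Gamma)$ comes from a seed $\Gamma_0$ by finitely many convex regrowths. These remain convex regrowths if one $C^1$--small, compactly supported diffeomorphism is applied to every term. By Lemma \ref{lem:convex}, it suffices to make $\Gamma_0$ approximable by such a diffeomorphism.

Let $a$ be the lowest point of $\Gamma_0$. Near $a$, write $\Gamma_0$ as a graph $a+u+g(u)$ over its affine tangent space $P$. The quadratic part of $|u|^2+2\langle a,g(u)\rangle$ is positive definite. Replace $g(u)$ by $\chi(|u|)g(u)$, where $0\leq\chi\leq1$, $\chi=0$ near $0$, $\chi=1$ outside a small interval, and $\sup|\rho\chi'(\rho)|$ is small. (A logarithmic cutoff has these properties.) This change is $C^1$--small, and the derivative of $|x|^2$ along $u\cdot\partial_u$ stays positive for small $u\neq0$. So the new submanifold is a seed that agrees with $P$ near $a$. It is therefore a regrowth of $P$ outside a round ball, and the affine subspace $P$ is approximable.
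\end{proof}

\section{Unknotted spheres and defect sets}\label{sec:defects}

Networks play no further role until Section \ref{sec:applications}. Fix a large open ball $\Omega=\{s<S\}$ containing $D^n$, and let $\Sigma\subseteq\Omega\setminus\{0\}$ be a smooth closed $d$--manifold.

\begin{definition}
We say $\Sigma$ {\em can be grown off} a compact set $Z$ if, for every compact $K\subseteq\Omega\setminus Z$, some grown $\Gamma$ has $\Gamma\cap K=\Sigma\cap K$. A {\em defect set} for $\Sigma$ is a compact set $T\subseteq\overline\Omega\setminus\{0\}$ of finite length ($1$--dimensional Hausdorff measure) such that $T\cap\Sigma$ is finite and $\Sigma$ can be grown off $T$.
\end{definition}

\subsection{Local repairs}

To alter a sheet of $\Sigma$ we must cut down to it, which damages the sheets above it. The next definition organizes their repair, from the lowest to the highest.

\begin{definition}
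A {\em lens} is a set $\Lambda=\{\tau\geq0\}$, where $\tau$ is a height function. A {\em cap} in $\Lambda$ is an open and closed subset $E$ of $\Sigma\cap\Lambda$ that is either empty or contains exactly one critical point of $\tau|_\Sigma$. That point is required to be a nondegenerate maximum in $\Int\Lambda$, and is called the {\em apex}. Let $J(\Lambda,E)$ be the set of points of $\overline\Omega$ lying on or vertically above $(\Sigma\cap\Lambda)\setminus E$.

A {\em stack} is a sequence $(\Lambda_1,E_1),\ldots,(\Lambda_m,E_m)$ of lenses with caps such that the sets $J_i=J(\Lambda_i,E_i)$ satisfy
\[
E_i\cap J_i=\emptyset,\qquad J_i\subseteq\Int\Lambda_{i+1}\ \ (i<m),\qquad J_m=\emptyset.
\]
\end{definition}

By compactness, a stack persists when $\Sigma$ is perturbed slightly in $C^2$, and when small constants are added to its height functions.

\begin{lemma}\label{lem:stack}
Let $\Sigma$ be real analytic, let $x\in\Omega\setminus\{0\}$, and let $\eta>0$. There is a stack with $x\in\Int\Lambda_1$ whose apexes all have height greater than $s(x)-\eta$. Unless $x$ is a local maximum of $s|_\Sigma$, they can be taken to have height greater than $s(x)$.
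\end{lemma}

\begin{proof}
A compact analytic submanifold contains no line segment, since it would then contain the whole line. So it meets each ray in a finite set. We induct on the number of points of $\Sigma$ strictly above $x$.

It suffices to find a lens $\Lambda$ with $x\in\Int\Lambda$ such that $\Lambda\cap\overline\Omega$ lies arbitrarily close to the vertical segment from $x$ to $\partial\Omega$, and such that the part $E$ of $\Sigma\cap\Lambda$ near $x$ is a cap whose apex has the required height. Indeed, if no point of $\Sigma$ lies above $x$, then $J(\Lambda,E)=\emptyset$. Otherwise let $x'$ be the first such point, and first choose a stack for $x'$ with apexes higher than $x$. The interior of its first lens contains the segment from $x'$ to $\partial\Omega$. It therefore contains $J(\Lambda,E)$ when $\Lambda$ is thin, and we prepend $(\Lambda,E)$.

Shift $s$ so that $s(x)=0$, and use an analytic chart on $S^{n-1}$ centered at $y(x)$. Fix a smooth $\rho_0\geq0$ on $S^{n-1}$ that vanishes only at $y(x)$ and equals $|y|^2$ near it. We take
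\[
\tau=s+\epsilon-\rho(y)/\epsilon,\qquad\rho\geq\rho_0,\quad\rho(y(x))=0.
\]
On $\Lambda\cap\overline\Omega$ we have $s\geq-\epsilon$ and $\rho_0=O(\epsilon)$, so the lens is thin for small $\epsilon$, uniformly in $\rho$. If $x\notin\Sigma$, take $\rho=\rho_0$ and $E=\emptyset$. Two cases remain.

Case 1: $x$ is a regular point of $s|_\Sigma$. Choose the chart $y=(y',y'')\in\R^{d-1}\times\R^q$ so that $\Sigma$ is locally a graph $y''=H(y',s)$. The analytic function $g(s)=|H(0,s)|^2$ vanishes at $0$ but not identically. So $g''>0$ on $0<|s|\leq s_0$ for some small $s_0$. Fix $\epsilon$ so small that $\epsilon^2+\epsilon s-g(s)$ is negative at $\pm s_0$. On $[-s_0,s_0]$ this function has a single critical point, a nondegenerate maximum at some $s_*>0$.

Now choose $\rho$ equal to $\lambda^2|y'|^2+|y''|^2$ on a fixed neighborhood of $y(x)$. In the coordinates $u=\lambda y'$ and $s$ on $\Sigma$,
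\[
\epsilon\tau=\epsilon^2+\epsilon s-|u|^2-|H(u/\lambda,s)|^2 .
\]
The set where this is nonnegative is bounded independently of $\lambda$. As $\lambda\to\infty$, the function converges in $C^2$ on bounded sets to $\epsilon^2+\epsilon s-g(s)-|u|^2$. So for large $\lambda$ we obtain a cap whose apex has height close to $s_*>0$.

Case 2: $x$ is a critical point of $s|_\Sigma$. Then $y|_\Sigma$ is an immersion at $x$, so $\rho_0|_\Sigma$ has a nondegenerate minimum there. With $\rho=\rho_0$ and $\epsilon$ small, $E$ is a cap with apex $x$. If $x$ is not a local maximum, choose a higher point of $\Sigma$ very close to $x$. Since $y|_\Sigma$ is an immersion, we can make that point critical by adding to $\tau$ a $C^2$--small function of $y$. It is then the apex.
\end{proof}

Call a set {\em downward closed} if it contains every point vertically below any of its points.

\begin{lemma}\label{lem:repair}
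Fix a stack for $\Sigma$. Suppose $\Sigma$ can be grown off $T\cup J_0$, where $J_0\subseteq\Int\Lambda_1$ is compact, $T\subseteq\overline\Omega\setminus\{0\}$ is compact of finite length, and $(T\cap\Sigma)\setminus J_0$ is finite. Then $\Sigma$ has a defect set $T'$ with the following properties.
\begin{enumerate}
\item Every point of $T'\cap\Sigma$ is an apex of the stack or lies in $T\setminus\Lambda_1$.
\item Suppose $q\geq2$, and let $P$ be a closed, downward closed set containing no apex and no point of $T\setminus\Lambda_1$. Then $T'$ can be chosen disjoint from $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat the first lens, and write $\Lambda,\tau,E,J$ for its data. We construct a compact set $T_1$ of finite length such that $\Sigma$ can be grown off $T_1\cup J$, the set $T_1\setminus J$ satisfies (i), and $T_1$ satisfies (ii). Since $J_i\subseteq\Int\Lambda_{i+1}$ and $J_m=\emptyset$, repeating this for each lens proves the lemma.

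A set of finite length meets almost every level of $\tau$ in a finite set. After adding a small positive constant to $\tau$, we may therefore assume that $T\cap\partial\Lambda$ is finite and misses $\Sigma$. Let $z_1,\ldots,z_k$ be its points in $\Omega$. They miss $J$, because $J\cap\partial\Lambda\subseteq\Sigma$.

Step 1: The vector field. Use coordinates $(y,\tau)$ on $\Lambda$, and let $\tau_*$ be the value of $\tau$ at the apex. By the Morse lemma there are coordinates $y=(u,u')\in\R^d\times\R^{q-1}$ in which $E=\{u'=0,\ \tau=\tau_*-|u|^2\}$ near the apex. On $\{0\leq\tau<\tau_*\}$ choose a field $W$ with $d\tau(W)=1$ that is tangent to $E$ and vertical outside a thin neighborhood of $E$. For $\tau$ near $\tau_*$ take
\[
W=\partial_\tau-\frac{\chi(y)}{2(\tau_*-\tau)}\;y\cdot\partial_y,
\]
where $\chi\geq0$ is a cutoff equal to $1$ near $y=0$. In particular $W$ is vertical on $J$ and on $\{s\geq S\}$. Near $\tau_*$ the $y$--coordinate of a trajectory is constant or moves monotonically along a segment. So each trajectory has finite length and a limit at level $\tau_*$. (If $E=\emptyset$, take $W$ vertical on all of $\Lambda$ and ignore all references to the apex.)

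In the situation of (ii) we make one more choice. Since $d\leq n-2$, the set $y(E)$ is nowhere dense in $S^{n-1}$. Take tiny neighborhoods of the $z_i$ in $\Omega\setminus(E\cup J\cup P)$, with disjoint projections to $S^{n-1}$. Perturb $W$ inside them so that the trajectory of each $z_i$ leaves its neighborhood with $y$--coordinate outside $y(E)$. Then take the neighborhood of $E$ above so thin that these trajectories continue vertically.

Step 2: The set $T_1$. Let $T_1$ be the part in $\overline\Omega$ of the union of
\begin{itemize}
\item $T\setminus\Int\Lambda$;
\item the trajectories of the $z_i$, continued vertically from their limits at level $\tau_*$;
\item the vertical ray from the apex.
\end{itemize}
This set is compact and has finite length. Since $W$ is tangent to $E$, the new pieces meet $E$ only at the apex, and they meet the rest of $\Sigma$ only in $J$. In the situation of (ii) they miss $P$, since a vertical ray that starts outside $P$ stays outside $P$.

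Step 3: Regrowth. Let $K\subseteq\Omega\setminus(T_1\cup J)$ be compact. The field $W$ generates an isotopy $\phi_\tau$ of $S^{n-1}$, $0\leq\tau<\tau_*$. Let $\kappa$ be smooth and nondecreasing, with $\kappa(\tau)=\tau$ for $\tau\leq\tau_*-2\delta$ and $\kappa(\tau)=\tau_*-\delta$ for $\tau\geq\tau_*$. The isotopy $\phi_{\kappa(\tau)}$ defines a smooth field $W'$ on all of $\Lambda$. For small $\delta$ it has two properties.
\begin{itemize}
\item The trajectories starting on $\partial E$ sweep out a set that meets $K$ exactly in $E\cap K$. Indeed, they follow $E$ until they are close to the apex, and then stay close to the ray above it.
\item The trajectories starting on the compact set
\[
A=\{z_1,\ldots,z_k\}\cup\big(\partial\Lambda\cap(J\cup\{s\geq S\})\big)
\]
miss $K$. Indeed, those of the $z_i$ stay close to the paths of Step 2, and the others are vertical.
\end{itemize}
The second property extends to all starting points in $U\cap\Lambda$, for some neighborhood $U$ of $A$ disjoint from $E\cup K$. Let $U'$ be an open neighborhood of $A$ with compact closure in $U$.

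For small $a>0$, the compact set
\[
(K\setminus\Int\Lambda)\ \cup\ (\{|\tau|\leq a\}\setminus U')
\]
lies in $\Omega\setminus(T\cup J_0)$. Choose a grown $\Gamma$ that agrees with $\Sigma$ on it. If $a$ is small, then within $\{0\leq\tau\leq a\}$ the manifold $\Gamma$ consists of a collar of $\partial E$ and of points of $U'$. Let $b\in(0,a)$ be a regular value of $\tau|_\Gamma$. Modify $W'$ in a thin layer around level $b$, away from $E$ and keeping $d\tau(W')=1$, so that it is tangent to $\Gamma$ near that level. If the layer is thin enough, points of $U'$ stay in $U$ while they cross it.

Let $\Gamma'$ be the union of $\Gamma\cap\{\tau\leq b\}$ and the forward trajectories of $\Gamma\cap\{\tau=b\}$. This is a regrowth of $\Gamma$ along $\tau-b$. By the two properties, $\Gamma'\cap K=\Sigma\cap K$.
\end{proof}

\subsection{Following an isotopy and removing the defects}

\begin{proposition}\label{prop:isotopy}
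Let $e_a:S^d\to\Omega\setminus\{0\}$, $0\leq a\leq1$, be a $C^2$--continuous family of analytic embeddings. Suppose $s\circ e_0$ is Morse with exactly two critical points. Then every $\Sigma_a=e_a(S^d)$ has a defect set.
\end{proposition}

\begin{proof}
Choose $c<c'$ strictly between the two critical values on $\Sigma_0$. The part of $\Sigma_0$ below height $c'$ extends upward to a seed. So $\Sigma_0$ can be grown off $J_0=\{c'\leq s\leq S\}$. The single lens $\{s\geq c\}$ gives a stack, and Lemma \ref{lem:repair} with $T=\emptyset$ gives a defect set for $\Sigma_0$.

It remains to show that having a defect set is a locally constant property of $a$. Fix $a$. By Lemma \ref{lem:stack}, there are finitely many stacks for $\Sigma_a$ whose first lenses have interiors $U_1,\ldots,U_k$ covering $\Sigma_a$. Take a partition of unity $\chi_j$ on $S^d$ with $e_a(\operatorname{supp}\chi_j)\subseteq U_j$. For $a'$ near $a$, the maps
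\[
e^{(j)}=e_a+(\chi_1+\cdots+\chi_j)(e_{a'}-e_a),\qquad0\leq j\leq k,
\]
are embeddings for which all these stacks persist. The images of $e^{(j-1)}$ and $e^{(j)}$ agree outside a compact set $J_0\subseteq U_j$. If either image has a defect set $T$, then the other can be grown off $T\cup J_0$, and so has a defect set by Lemma \ref{lem:repair}.
\end{proof}

\begin{proposition}\label{prop:push}
Let $\Sigma$ be analytic and have a defect set. Let $\Delta\subseteq\Sigma\cap D^n$ be a compact set containing no local maximum of $s|_\Sigma$. Then some defect set misses $\Delta$. If $q\geq2$ and $\Delta=\Sigma\cap D^n$, then some defect set misses $D^n$.
\end{proposition}

\begin{proof}
Suppose every defect set $T$ meets $\Delta$, and let $c=\sup_T\min_{T\cap\Delta}s$. By Lemma \ref{lem:stack}, there are finitely many stacks, with all apexes higher than $c$, whose first lenses have interiors covering $\Delta\cap\{s=c\}$. Choose $\delta>0$ so that these interiors cover $\Delta\cap\{|s-c|\leq\delta\}$ and all apexes are higher than $c+\delta$.

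Start from a defect set $T$ with $s>c-\delta$ on $T\cap\Delta$. Apply Lemma \ref{lem:repair}, with $J_0=\emptyset$, to each stack in turn. By (i), a point of $\Delta$ in the final defect set is an apex or is a point of $T$ outside all the first lenses. Its height exceeds $c+\delta$, contradicting the choice of $c$.

For the second statement, suppose every defect set meets $D^n$, and let $c=\sup_T\min_Ts\leq0$. No point of $\{s=c\}$ is a local maximum of $s|_\Sigma$, so we can cover this whole sphere by $k$ stacks as above. Choose $\delta>0$ and closed sets $V_1,\ldots,V_k$ covering $S^{n-1}$ so that $V_j\times[c-\delta,\infty)$ lies in the first lens of the $j$th stack, and all apexes are higher than $c+\delta$. Put
\[
P_j=\{s\leq c-\delta\}\ \cup\ \big((V_1\cup\cdots\cup V_j)\times(-\infty,c+\delta]\big).
\]
Some defect set misses $P_0$. If a defect set misses $P_{j-1}$, then it meets $P_j$ only in the first lens of the $j$th stack, so Lemma \ref{lem:repair}(ii) gives one that misses $P_j$. But $P_k=\{s\leq c+\delta\}$, again a contradiction.
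\end{proof}

\begin{proposition}\label{prop:realize}
Let $\Delta\subseteq D^n\setminus\{0\}$ be nonempty, neat, planar, and in ribbon position. There are grown submanifolds $\Gamma$ such that an open and closed subset of $\Gamma\cap D^n$ is a neat submanifold arbitrarily $C^2$--close to $\Delta$. If $q\geq2$ and $\Delta$ is strictly planar, this subset can be taken to be all of $\Gamma\cap D^n$.
\end{proposition}

\begin{proof}
Let $\psi$ be as in the definition of planarity. We may assume $\psi(0)\notin\R^d$. This is automatic in the strictly planar case, and otherwise we perturb $\psi$ near $0$. Choose a $(d+1)$--dimensional half-space bounded by $\R^d$ that misses $\psi(0)$. Inside it take a smooth convex $(d+1)$--ball, so large that its boundary agrees with $\R^d$ near $\psi(D^n)$. Its preimage under $\psi$ is the image of an embedding $\beta:D^{d+1}\to\R^n\setminus\{0\}$. For the sphere $\Sigma=\beta(S^d)$, the set $\Delta$ is open and closed in $\Sigma\cap D^n$, and equals it in the strictly planar case.

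The function $s\circ\beta$ is not constant, so we may reparametrize to make $0$ a regular point of it. For small $\lambda>0$, the function $u\mapsto s(\beta(\lambda u))$ on $S^d$ is, after rescaling and subtracting a constant, $C^2$--close to a nonzero linear function. So it is Morse with two critical points. Letting $\lambda$ increase to $1$ gives an isotopy to $\Sigma$ in $\R^n\setminus\{0\}$. Approximate it in $C^2$ by a family of polynomial maps, and take $\Omega$ large enough to contain it.

The final sphere $\Sigma_1$ is analytic. The part $\Delta_1$ of $\Sigma_1\cap D^n$ near $\Delta$ is $C^2$--close to $\Delta$, so it is neat and in ribbon position. In the strictly planar case $\Delta_1=\Sigma_1\cap D^n$. By Propositions \ref{prop:isotopy} and \ref{prop:push}, some grown $\Gamma$ agrees with $\Sigma_1$ on a neighborhood of $\Delta_1$, or of $D^n$ under the stronger hypotheses.
\end{proof}

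\section{The classification and applications}\label{sec:applications}

\begin{proof}[Proof of Theorems \ref{thm:components} and \ref{thm:entire}]
Step 1: Necessity. By Propositions \ref{prop:smoothing}, \ref{prop:planar} and \ref{prop:ribbon}, every truncated fiber is homeomorphic to a pair $(D^n,\Delta)$ with $\Delta^{(w)}$ strictly planar and ribbon. The planar and ribbon conditions pass to unions of components.

Step 2: An approximable model. Conversely, let $\Delta$ satisfy the conditions of either theorem. A constant network realizes the empty set, so assume $\Delta\neq\emptyset$. If $w=n$, put $\Delta$ in ribbon position. In all cases, perturb $\Delta$ to miss the origin. Apply Propositions \ref{prop:realize} and \ref{prop:grown} in $\R^w$ to $\Delta^{(w)}$. We obtain $\tilde\Gamma\subseteq\R^w$ such that $\theta_\epsilon(\tilde\Gamma)$ is $w$--approximable and an open and closed part of $\tilde\Gamma\cap D^w$ is $C^1$--close to $\Delta^{(w)}$. For Theorem \ref{thm:entire}, that part is all of $\tilde\Gamma\cap D^w$.

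Choose an $n$--dimensional linear subspace $H$ close to $\R^n$ and transverse to $\tilde\Gamma$. Choose a regular value of $|x|$ on $\tilde\Gamma\cap H$ close to $1$, and let $C\subseteq H$ be the image under $\theta_\epsilon$ of the ball of that radius. The map $\theta_\epsilon$ preserves $H$, so by restricting the chains we see that $\Gamma=\theta_\epsilon(\tilde\Gamma)\cap H$ is $w$--approximable in $H\cong\R^n$. Now $\Delta^{(w)}$ meets $\R^n$ transversely in $\Delta$. Hence, under a homeomorphism $C\to D^n$, the manifold $\Gamma\cap C$ contains $\Delta$ as a union of components, and for Theorem \ref{thm:entire} it equals $\Delta$.

Step 3: The network. The proper closed subset $\Gamma\cap\partial C$ of the round sphere $\partial C$ can be isotoped into a small disc around the north pole. So $\Gamma$ has a regrowth $\Gamma'$ outside $C$ that is, far from the origin, a cone close to the positive $x_n$--axis. A large cube $Q$ has $(Q,\Gamma'\cap Q)\cong(C,\Gamma\cap C)$, and $\Gamma'$ meets $\partial Q$ transversely, in the interior of the top face.

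By Lemma \ref{lem:convex}, $\Gamma'$ is $w$--approximable, say by $f$ and $G_k$. By Lemma \ref{lem:chain}, $F_k=G_k\circ r_Q$ is a ReLU network of width at most $w$. Choose thresholds $t_k\to0$ with $t_k$ transversal for $F_k$. Near $\Gamma'\cap Q$, let $X$ be a smooth right inverse of $Df$ tangent to the top face. By the convergence of slopes and compactness, Lemma \ref{lem:stability} applies to $g_k=G_k-t_k$ for large $k$. Thus
\[
(Q,F_k^{-1}(t_k)\cap Q)\cong(Q,\Gamma'\cap Q),
\]
and this fiber also meets $\partial Q$ only in the interior of the top face. Outside $Q$ it is a half-cylinder parallel to the $x_n$--axis. Flowing along an outward vector field that is parallel to this axis near the half-cylinder identifies the truncated fiber of $F_k$ with the pair above.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
For (i), necessity is planarity. Conversely, let $M\subseteq\R^{n-1}\subset S^{n-1}$ be a compact smooth submanifold of dimension $n-1$. Each component of $M$ has nonempty boundary. So there is a Morse function $g:M\to(-\infty,0]$ with regular level $g^{-1}(0)=\partial M$ and no interior local maximum \cite[Thm.~8.1]{Milnor}. Its polar graph $\{s=g(y)\}$ is a neat hypersurface in ribbon position. It is planar, because it lies in the graph of an extension of $g$ to a disc. Apply Theorem \ref{thm:components}.

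For (ii), a planar surface has genus zero. Conversely, a ribbon surface has no closed component. If its components have genus zero, cap its boundary circles with disjoint discs outside $D^3$, innermost circles first. This gives disjoint spheres, each meeting the connected set $\R^3\setminus D^3$. While more than one sphere remains, two of them are joined by an arc in that set whose interior misses all the spheres, and we tube them together along it. In the end the surface is a proper compact subset of one smooth sphere. It therefore lies in a smooth disc and is planar.

Part (iii) follows from Lemma \ref{lem:rotate} with $k=1$, since neat hypersurfaces of a ball are two-sided.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
If $\Delta^{(n+k)}$ is planar, then the product of $\Delta$ with a small $k$--disc embeds in $\R^{d+k}$. Conversely, an embedding in $\R^{d+k}\subseteq\R^n$ with trivial normal bundle can be scaled into $\Int D^n$, and Lemma \ref{lem:rotate} applies. Theorem \ref{thm:components} now gives both directions.
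\end{proof}

\begin{remark}
The three conditions are distinct. A once-punctured torus in $D^3$ built from a disc and two bands is ribbon but not planar. The annulus bounding a neighborhood of a knotted arc is planar but not ribbon. Indeed, the complement of a ribbon hypersurface in $D^n$ is built from handles of index at most $n-2$ \cite[Prop.~6.2.1]{GS}, and the group of a nontrivial knot is not free. Finally, a ribbon disc in $D^4$ for the stevedore knot is planar but not strictly planar, since that knot is not a cross-section of an unknotted $2$--sphere \cite{Sumners}. At width $4$ this disc is therefore a component of a fiber but never an entire fiber.
\end{remark}

\begin{remark}\label{rem:open}
The hypothesis $q\geq2$ in Theorem \ref{thm:entire} enters only in Lemma \ref{lem:repair}(ii), where an arc of the defect set is routed around a cap. A cap of codimension one can trap such an arc. We leave open whether every strictly planar ribbon hypersurface is the entire decision boundary of a network of width $n$.
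\end{remark}

\end{document}
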